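# Ideal estimators in Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a Gaussian mean is *ideal* for a family of linear models if, at every value of the mean, its quadratic risk is at most that of the best projection estimator in the family. We determine, up to numerical constants, which families have one. To any finite or countable family we attach an index, defined by a Hardy inequality on each model. An ideal estimator exists when the index is at most $1/72$ and cannot exist when it exceeds $12$. The criterion covers nearly nested models, as well as arbitrarily many models at a fixed distance from each other. For instance, a family of fine regular histograms has an ideal estimator if and only if no number of cells divides another. We also find the exact exponential rate for the number of models that can always be combined at no cost: for models at mutual separation $k$, this number is $\exp[(1-\log 2+o(1))k/2]$.

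## 1. Introducing the problem of ideal estimation

### 1.1. The Gaussian framework and its oracle

As in Birgé and Massart (2001), we observe $Y(t)=\langle s,t\rangle+\varepsilon Z(t)$, where $s$ is an unknown element of a separable Hilbert space $\mathbb H$, $\varepsilon$ is known and $Z$ is isonormal. Let $\mathcal F=\{S_m\}_{m\in\mathcal M}$ be a finite or countable family of distinct linear subspaces, with finite dimensions $D_m$. The smallest risk among the corresponding projection estimators $\hat s_m$ is the *oracle accuracy*

$$a_O(s,\mathcal F,\varepsilon)=\inf_{m\in\mathcal M}\left\{d^2(s,S_m)+\varepsilon^2D_m\right\}.$$

**Definition 1.** *An estimator $\tilde s$ is* ideal *for $\mathcal F$ if*

$$\mathbb E_s\left[\|\tilde s-s\|^2\right]\le a_O(s,\mathcal F,\varepsilon)\quad\text{for all } s\in\mathbb H.\tag{1.1}$$

*The family is called ideal if such an estimator exists.*

Birgé and Massart (2001, Sect. 2.3.3) introduce this notion, with equality in (1.1), and dismiss it as unattainable. Their argument concerns families containing $\{0\}$. Just before, they set aside Stein's improvement of $\hat s_m$, whose gain is not uniform in $s$.

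These two remarks suggest a question. The cost of hesitating between models is not uniform either, since it is only incurred near their intersections. If Stein's gain is concentrated there, it may pay for this cost. For which families does it do so?

### 1.2. Three examples

The following special cases of our results show what an answer has to account for.

**Theorem 1.**

*i) Let $S_D\subset\mathbb L_2([0,1])$ be the space of histograms with $D$ equal cells. There is a universal constant $D_0$ such that, for any set $\mathcal M$ of integers larger than $D_0$, the family $\{S_D\}_{D\in\mathcal M}$ is ideal if and only if no element of $\mathcal M$ divides another.*

*ii) Take $M\ge2$ disjoint groups of $k$ orthonormal variables, and let the $m$-th model contain all the groups except the $m$-th. Whatever $M$, this family is ideal if $k\ge90$ and is not if $k\le2$.*

*iii) Let instead the $m$-th model contain only the $m$-th group, and assume that $k^{-1}\log M\to L$ as $k\to\infty$. For large $k$, this family is ideal if $L<L^\star$ and is not if $L>L^\star$, where*

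$$L^\star=(1-\log2)/2=0.1534\ldots$$

In i), nested models are forbidden, but a model may be arbitrarily close to a subspace of another one. In ii) and iii), any two models have the same nonzero principal angles, yet the conclusions differ. A general criterion must therefore look at more than two models at a time.

### 1.3. A few historical remarks

The known oracle inequalities with leading constant one have a positive remainder. For $M$ projection estimators, Leung and Barron (2006) obtained $4\varepsilon^2\log M$ by exponential weighting. Dalalyan and Salmon (2012), Dai et al. (2014) and Bellec (2018) extended such bounds to affine estimators, and the last paper shows that the order $\log M$ is optimal in the worst case. Bellec and Yang (2020) reduced the remainder to $C\varepsilon^2$ for ordered smoothers, which include nested models. Mourtada et al. (2023) give localized remainders for the aggregation of fixed functions.

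Domination results use other benchmarks. George (1986) shrinks towards several subspaces and dominates the unrestricted estimator. Chen et al. (2023) show that stacking nested models improves on a model selected from the data. Cui and Yang (2026) study the gains of the averaging oracle for non-nested models. We have found no published characterization of the families satisfying (1.1).

Our proofs borrow the risk identity of Stein (1981), the weights of Leung and Barron, and George's idea of multiple shrinkage. The connection between improvability and potential theory goes back to Brown (1971).

### 1.4. An overview of what follows

Section 2 states the characterization. Its two halves are proved in Sects. 3 and 4, and Sect. 5 applies it to the first two examples. Section 6 shows that the constant $L^\star$ of the third example is the exact threshold over all families of well-separated models.

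## 2. A characterization of ideal families

### 2.1. The confusion index

Let $P_m$ be the orthogonal projector onto $S_m$ and $Q_m=I-P_m$. By the singular value decomposition, two models $S_m$ and $S_{m'}$ have orthonormal bases $(e_i)$ and $(e'_j)$ such that $\langle e_i,e'_j\rangle=0$ for $i\ne j$ and $\langle e_i,e_i'\rangle=\cos\theta_i$ for $i\le D_m\wedge D_{m'}$. The $\theta_i\in[0,\pi/2]$ are the principal angles. We set

$$\tau(m,m')=\sum_i\sqrt{1-\cos\theta_i},\qquad \delta(m,m')=\tau(m,m')+\tfrac12|D_m-D_{m'}|,$$

and note that

$$2^{-1/2}\sin\theta\le\sqrt{1-\cos\theta}\le\sin\theta.\tag{2.1}$$

For models spanned by subsets $m,m'$ of an orthonormal system, $\tau=|m\setminus m'|\wedge|m'\setminus m|$ and $\delta=|m\triangle m'|/2$.

**Definition 2.** *The* confusion index *$\mathcal K(\mathcal F)\in[0,+\infty]$ is the infimum of the numbers $K>0$ such that, for all $m\in\mathcal M$ and $f\in C_c^\infty(S_m)$,*

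$$\int_{S_m}f^2(u)\log\left(\sum_{m'\in\mathcal M}e^{-K\delta(m,m')-d^2(u,S_{m'})}\right)du\le K^2\int_{S_m}\|\nabla f(u)\|^2du.\tag{2.2}$$

*When $S_m=\{0\}$, $du$ is the Dirac mass and $\nabla f=0$.*

The logarithm is nonnegative, because of the term $m'=m$. It counts the models which resemble $S_m$ and pass near $u$. If (2.2) holds for some $K$, it holds for all larger values. By monotone convergence, it holds for every positive $K\ge\mathcal K(\mathcal F)$.

### 2.2. The main result

**Theorem 2.** *Let $\mathcal F$ be a finite or countable family of linear models.*

*i) If $\mathcal K(\mathcal F)\le1/72$, then $\mathcal F$ is ideal. If moreover $\mathcal F$ is finite, some estimator satisfies, for all $s\in\mathbb H$,*

$$\mathbb E_s\left[\|\tilde s-s\|^2\right]\le\|s\|^2+\mathbb E_s\left[\min_{m\in\mathcal M}\left\{-\|\hat s_m\|^2+2\varepsilon^2D_m\right\}\right].\tag{2.3}$$

*ii) If $\mathcal F$ is ideal, then $\mathcal K(\mathcal F)\le12$. This holds as soon as some estimator is minimax on every model, that is*

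$$\mathbb E_s\left[\|\tilde s-s\|^2\right]\le\varepsilon^2D_m\quad\text{for all } m\in\mathcal M\text{ and } s\in S_m.\tag{2.4}$$

*Remarks.*

- Exchanging the minimum and the expectation in (2.3) gives $a_O$. Thus $\tilde s$ attains the expected minimum of Mallows' criterion. With two models or more, this is strictly less than $a_O$ at every $s$. Indeed ideal families contain no nested pair (Corollary 1), so no fixed model minimizes the criterion almost surely.
- The estimator combines the models and need not take its values in their union. It involves the solution of an elliptic equation, and we make no computational claim.
- The theorem does not decide the case $1/72<\mathcal K(\mathcal F)\le12$. We have not optimized these constants.

### 2.3. Reduction to a finite family

By monotone convergence, $\mathcal K(\mathcal F)$ is the supremum of the indices of the finite subfamilies. Moreover, $\mathcal F$ is ideal as soon as its finite subfamilies are. To see this, take ideal estimators for an increasing sequence of finite subfamilies exhausting $\mathcal F$. They are bounded in $\mathbb L_2(\mathbb P_0;\mathbb H)$. By Mazur's lemma, suitable convex combinations of the tails of this sequence converge in norm, hence almost surely along a subsequence. All the laws $\mathbb P_s$ are equivalent, so convexity and Fatou's lemma give (1.1) for the limit.

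For a finite family, let $\mathbb V$ be the span of the models. Replacing $s$ by its projection onto $\mathbb V$ lowers both sides of (2.3) by $d^2(s,\mathbb V)$, if $\tilde s$ has values in $\mathbb V$ and only uses the restriction of $Y$ to $\mathbb V$. Conversely, projection and sufficiency reduce any estimator satisfying (2.4) to one of this type.

After rescaling, we may therefore assume in all the proofs that $M=|\mathcal M|$ is finite, that $M\ge2$, and that we observe $Y=s+\xi$ with $\xi$ standard Gaussian in $\mathbb R^N$.

## 3. How to build an ideal estimator?

### 3.1. Mixing vector fields

For a $C^1$ vector field $g$ on a Euclidean space, set

$$\mathcal U[g]=\|g\|^2+2\operatorname{div}g.$$

This is convex in $g$. When $g$ and $\operatorname{div}g$ grow at most polynomially, as will always be the case, Stein's identity reads

$$\mathbb E_s\left[\|Y+g(Y)-s\|^2\right]=N+\mathbb E_s\left[\mathcal U[g](Y)\right].$$

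The field $-Q_my$ corresponds to $\hat s_m$, and its image by $\mathcal U$ is

$$V_m(y)=\|Q_my\|^2-2\operatorname{tr}Q_m.$$

In order to prove (2.3), it is therefore enough to find $g$ such that, at every point,

$$\mathcal U[g]\le V_*:=\min_mV_m.\tag{3.1}$$

The next lemma is a version for vector fields of the IMS localization formula (see Simon, 1983).

**Lemma 1.** *Let $g=\sum_jw_jg_j$, where the $w_j$ are finitely many smooth positive functions with sum one. Then*

$$\mathcal U[g]=\sum_jw_j\left\{\mathcal U[g_j]-\|g_j-g\|^2+2\langle\nabla\log w_j,g_j-g\rangle\right\},\tag{3.2}$$

*and consequently*

$$\mathcal U[g]\le\sum_jw_j\left\{\mathcal U[g_j]-\tfrac12\|g_j-g\|^2+2\|\nabla\log w_j\|^2\right\}.\tag{3.3}$$

*Proof.* Expand $\|g\|^2$ and $\operatorname{div}g$ and use $\sum_j\nabla w_j=0$. Then use $2xz\le x^2/2+2z^2$. □

### 3.2. Averaging over pairs of models

For a probability $w$ on $\mathcal M$, set $A=\sum_mw_mQ_m$ and

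$$v(w)=\sum_mw_m\|(Q_m-A)y\|^2=\frac12\sum_{m,m'}w_mw_{m'}\|(P_m-P_{m'})y\|^2.$$

Since $P_{m'}y\in S_{m'}$,

$$v(w)\ge\frac12\sum_{m,m'}w_mw_{m'}\,d^2(P_my,S_{m'}).\tag{3.4}$$

Given $0<b<1/4$, we now take $w_m(y)$ proportional to $e^{-bV_m(y)}$, so that

$$\nabla\log w_m=-2b(Q_m-A)y.\tag{3.5}$$

With $\bar V=\sum_mw_mV_m$, (3.2) gives the identity behind the bound of Leung and Barron:

$$\mathcal U[-Ay]=\bar V-(1-4b)v(w).\tag{3.6}$$

We obtain a different gain by drawing two models from $w$ and shrinking towards their approximate intersection. Set

$$\gamma(b)=\frac{1-4b}{1-2b},\qquad a=\frac{\gamma(b)}2,\qquad \nu(x)=\left(1\wedge\sqrt{2x}\right)-x\quad\text{for }0\le x\le1.$$

**Proposition 1.** *Let $X=X_{m,m'}=(Q_m+Q_{m'})/2$ and $g_b^\circ(y)=-\sum_{m,m'}w_mw_{m'}[X+a\nu(X)]y$. Then*

$$\mathcal U[g_b^\circ]\le\bar V-\gamma(b)\sum_{m,m'}w_mw_{m'}\delta(m,m').$$

*Proof.* If $\theta_i>0$, the eigenvalues of $X$ on the plane spanned by $e_i$ and $e'_i$ are $(1\pm\cos\theta_i)/2$. This plane contributes $\sqrt{1-\cos\theta_i}$ to the trace of $\nu(X)$. Each of the $|D_m-D_{m'}|$ unpaired basis vectors has eigenvalue $1/2$ and contributes $1/2$. The other eigenvalues are $0$ or $1$, where $\nu$ vanishes. Hence $\operatorname{tr}\nu(X)=\delta(m,m')$.

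Let $\mathsf E$ denote averaging with the weights $w_mw_{m'}$, with variances and covariances of vectors summed over the coordinates. Put $p=Xy$ and $q=\nu(X)y$. Since $(Q_m-Q_{m'})^2=4X(I-X)$,

$$\operatorname{Var}p=v(w)/2=\mathsf E\langle y,X(I-X)y\rangle.\tag{3.7}$$

We also have $\bar V=\|\mathsf Ep\|^2+2\operatorname{Var}p-2\operatorname{tr}A$. By (3.5), $\nabla\log(w_mw_{m'})=-4b(p-\mathsf Ep)$, and therefore

$$\mathcal U[g_b^\circ]=\|\mathsf Ep+a\mathsf Eq\|^2+8b\operatorname{Cov}(p,p+aq)-2\operatorname{tr}A-2a\mathsf E\delta.$$

Using $1-4b=a/(1-a)$, and then $-2\operatorname{Cov}(p,q)\le\operatorname{Var}p+\operatorname{Var}q$, we get

$$\begin{aligned}\mathcal U[g_b^\circ]-\bar V+2a\mathsf E\delta&=2a\mathsf E\langle p,q\rangle+a^2\|\mathsf Eq\|^2-\frac{2a}{1-a}\left[a\operatorname{Cov}(p,q)+\operatorname{Var}p\right]\\&\le\frac a{1-a}\left[2(1-a)\mathsf E\langle p,q\rangle+a\mathsf E\|q\|^2-(2-a)\operatorname{Var}p\right].\end{aligned}$$

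In view of (3.7), it remains to check that, on $[0,1]$,

$$2(1-a)x\nu(x)+a\nu^2(x)\le(2-a)x(1-x).$$

Now $x\nu(x)\le x(1-x)$ and $\nu^2(x)+2x\nu(x)=(1\wedge2x)-x^2\le3x(1-x)$. Multiply these inequalities by $2-4a\ge0$ and by $a$ respectively, and add them. □

We shall also shrink inside each model.

**Proposition 2.** *For each $m$, let $\psi_m$ be a $C^1$ vector field on $S_m$ and $\Gamma_m=-\mathcal U[\psi_m](P_my)$. Set $t=(1-4b)/2$ and $g_b^\bullet(y)=\sum_mw_m[-Q_my+t\psi_m(P_my)]$. Then*

$$\mathcal U[g_b^\bullet]\le\bar V-t\sum_mw_m\Gamma_m-\frac t2v(w).$$

*Proof.* By orthogonality, the field $-Q_my+\psi_m(P_my)$ has image $V_m-\Gamma_m$ by $\mathcal U$. By (3.3) and (3.5), the mixture $G$ of these fields satisfies

$$\mathcal U[G]\le\bar V-\sum_mw_m\Gamma_m+8b^2v(w).$$

Since $g_b^\bullet=(1-t)(-Ay)+tG$, we conclude from convexity, (3.6) and $2t(1-t)-8b^2t\ge t/2$. □

### 3.3. Proof of Theorem 2 i)

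For $u\in S_m$, let

$$W_m(u)=\log\sum_{m'}\exp\left[-\frac{\delta(m,m')}{24}-\frac{d^2(u,S_{m'})}{288}\right].$$

Inequality (2.2) with $K=1/72$ and a dilation give

$$\int W_mf^2\le288K^2\int\|\nabla f\|^2=\frac1{18}\int\|\nabla f\|^2.$$

We use the following classical fact (Fischer-Colbrie and Schoen, 1980, Theorem 1). If $W$ is smooth on a Euclidean space and $\int Wf^2\le\int\|\nabla f\|^2$ for all $f\in C_c^\infty$, then $-\Delta\varphi=W\varphi$ has a smooth positive solution.

Let $\varphi_m$ be such a solution for $W=18W_m$ and set $\psi_m=2\nabla\log\varphi_m$. Then

$$\mathcal U[\psi_m]=4\Delta\varphi_m/\varphi_m=-72W_m.$$

As $0\le W_m\le\log M$, Harnack's inequality and interior gradient estimates on unit balls show that $\psi_m$ is bounded. By the last display, so is its divergence.

Take $b=1/6$, so that $\gamma(b)=1/2$ and $t=1/6$, and let $g=(g_b^\circ+g_b^\bullet)/2$. Since $V_m-V_*\le6\log(1/w_m)$, Propositions 1 and 2, together with (3.4), give

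$$\mathcal U[g]-V_*\le6\sum_mw_m\left\{\sum_{m'}w_{m'}\left[\log\frac1{w_{m'}}-\frac{\delta(m,m')}{24}-\frac{d^2(P_my,S_{m'})}{288}\right]-W_m(P_my)\right\}.$$

Each brace is nonpositive by Jensen's inequality. This proves (3.1). □

## 4. Lower bounds for the risk on several models

### 4.1. An entropy inequality

We first show that (2.4) forces the true model to be identifiable from the data, under every prior which is smooth within the models. We write $H$ for the Shannon entropy and $I(\cdot\,;\cdot)$ for the mutual information. The Fisher information of a density $p$ is $\int_{p>0}\|\nabla p\|^2/p$.

**Lemma 2.** *Assume (2.4). Let $(\mu,s)$ be a random pair, independent of $\xi$, with $\mathbb E\|s\|^2<\infty$. Suppose that, given $\mu=m$, $s$ has a smooth density on $S_m$ with finite Fisher information $J_m$. Then $H(\mu\mid Y)\le\mathbb E[J_\mu]/2$.*

*Proof.* Let $Y_t=\sqrt t\,s+\xi$. Denote by $e(t)$ the Bayes risk for estimating $s$ from $Y_t$, and by $e_0(t)$ the same risk when $\mu$ is also observed. The estimator $t^{-1/2}\tilde s(Y_t)$ shows that $e(t)\le\mathbb E[D_\mu]/t$. The van Trees inequality (see Gill and Levit, 1995) bounds the Bayes risk given $\mu=m$ from below by

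$$\frac{D_m^2}{tD_m+J_m}\ge\frac{D_m}t-\frac{J_m}{t^2},$$

the last bound being trivial if $D_m=0$. Hence $e(t)-e_0(t)\le\mathbb E[J_\mu]/t^2$.

Guo et al. (2005) proved that $\frac d{dt}I(s;Y_t)=e(t)/2$ for any square integrable $s$. Applying this also conditionally on $\mu$, we find that $I(\mu;Y_t)=I(s;Y_t)-I(s;Y_t\mid\mu)$ has derivative $(e-e_0)/2$. Thus, for $t\ge1$,

$$I(\mu;Y_t)-I(\mu;Y_1)\le\mathbb E[J_\mu]/2.$$

The models being distinct, the conditional laws of $s$ are mutually singular, so $I(\mu;s)=H(\mu)$. Since $t^{-1/2}Y_t\to s$, lower semicontinuity of mutual information gives $I(\mu;Y_t)\to H(\mu)$ as $t\to\infty$. □

### 4.2. Proof of Theorem 2 ii)

*The prior.* Fix $m$ and $f\in C_c^\infty(S_m)$ with $\int f^2=1$, and put $\mathcal E=\int\|\nabla f\|^2$. Draw $u$ from the density $f^2$. Given $u$, choose $\mu=m'$ with probability

$$\pi_{m'}(u)=\exp\left[-12\delta(m,m')-d^2(u,S_{m'})-W(u)\right],$$

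where $W(u)$ is the normalizing term. With $x=\mathbb E[d^2(u,S_\mu)]$,

$$H(\mu\mid u)=\mathbb E[W(u)]+12\,\mathbb E[\delta(m,\mu)]+x.\tag{4.1}$$

Call a principal angle between $S_m$ and $S_{m'}$ *small* if its sine is at most $1/8$. Let $\Pi_{m'}$ be the projector onto the span of the corresponding $e_i$. Let $B_{m'}$ be the orthogonal complement in $S_{m'}$ of the corresponding $e'_i$. By (2.1), its dimension $n_{m'}$ satisfies

$$n_{m'}\le8\sqrt2\,\delta(m,m')\le12\delta(m,m').\tag{4.2}$$

Set $s=P_\mu u+\zeta$, where $\zeta$ is conditionally standard Gaussian in $B_\mu$. Comparing the law of $Y$ with $\mathcal N(u,I)$ gives

$$I(\mu;Y\mid u)\le\tfrac12\mathbb E\|s-u\|^2=\tfrac12\left(x+\mathbb E[n_\mu]\right).\tag{4.3}$$

*Its Fisher information.* Condition on $\mu=m'$. If $\theta_i$ is small, the coordinate of $s$ on $e'_i$ is $\langle u,e_i\rangle\cos\theta_i$. The score of $s$ in this direction is then the conditional expectation, given $s$, of $\partial_{e_i}\log(f^2\pi_{m'})(u)/\cos\theta_i$. The score along $B_{m'}$ is the conditional expectation of $-\zeta$. Consequently

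$$\mathbb E[J_\mu]\le\frac{64}{63}\,\mathbb E\left\|\Pi_\mu\nabla\log(f^2\pi_\mu)(u)\right\|^2+\mathbb E[n_\mu].$$

Let $T_{m'}=P_mQ_{m'}P_m$, acting on $S_m$, and $\bar T=\sum_{m'}\pi_{m'}(u)T_{m'}$. Then $\nabla\log\pi_{m'}=-2(T_{m'}-\bar T)u$, and $\Pi_{m'}$ is the spectral projector of $T_{m'}$ for $[0,1/64]$. This gives $\mathbb E\|\Pi_\mu T_\mu u\|^2\le x/64$. It also gives $\Pi_{m'}\le\frac{64}{63}(I-T_{m'})$, whence

$$\mathbb E\|\Pi_\mu\bar Tu\|^2\le\frac{64}{63}\,\mathbb E\langle u,\bar T^2(I-\bar T)u\rangle\le\frac{16}{63}x.$$

By the triangle inequality in $\mathbb L_2$ and $(z+z')^2\le6z^2+\frac65z'^2$,

$$\mathbb E[J_\mu]\le\frac{64}{63}\left[2\sqrt{\mathcal E}+\left(\frac14+\frac8{\sqrt{63}}\right)\sqrt x\right]^2+\mathbb E[n_\mu]\le25\mathcal E+2x+\mathbb E[n_\mu].\tag{4.4}$$

Now $H(\mu\mid u)\le H(\mu\mid Y)+I(\mu;Y\mid u)$. Lemma 2 and (4.1)–(4.4) therefore yield

$$\mathbb E[W(u)]\le(x+25\mathcal E)/2.\tag{4.5}$$

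*The choice of scale.* To remove $x$, define

$$\Phi(\lambda)=\int f^2(u)\log\left(\sum_{m'}e^{-12\delta(m,m')-\lambda d^2(u,S_{m'})}\right)du.$$

Applied to the density of $\sqrt\lambda\,u$ in place of $f^2$, (4.5) becomes

$$2\Phi(\lambda)\le-\lambda\Phi'(\lambda)+25\mathcal E/\lambda.$$

Let $\lambda$ maximize $\lambda\Phi(\lambda)$ over $[0,1]$. Since $\Phi$ is bounded and positive, $\lambda>0$, and so $-\lambda\Phi'(\lambda)\le\Phi(\lambda)$. It follows that $\Phi(1)\le\lambda\Phi(\lambda)\le25\mathcal E$, which implies (2.2) with $K=12$. □

## 5. Evaluating the confusion index

### 5.1. Pairs of models

For $m'\ne m$, let $\kappa(m,m')\in(0,+\infty]$ be the best constant in the inequality

$$\int_{S_m}e^{-d^2(u,S_{m'})}f^2(u)\,du\le\kappa\int_{S_m}\|\nabla f\|^2.$$

In suitable orthonormal coordinates on $S_m$, $d^2(u,S_{m'})=\sum_i\sigma_i^2u_i^2$ with $\sigma_1\ge\sigma_2\ge\cdots$. The $\sigma_i$ are the $\sin\theta_i$, together with $(D_m-D_{m'})_+$ values equal to one. We set $\sigma_i=0$ for $i>D_m$ and $\eta=\sum_{i\ge3}\sigma_i$.

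The first part of the next lemma is the usual computation for anisotropic Stein shrinkage (compare with Bock, 1975).

**Lemma 3.** *Let $B$ be the diagonal operator on $S_m$ with entries $\sigma_i\wedge\sigma_3$. For $c>0$ and $0\le\ell\le\eta$, the field $\psi(u)=-\ell Bu/(c+\|Bu\|^2)$ satisfies*

$$\mathcal U[\psi]\le-\frac{\ell^2}{c+\|Bu\|^2}.$$

*Moreover $(\sum_i\sigma_i)^{-2}\le\kappa(m,m')\le4\eta^{-2}$, and $\kappa(m,m')=+\infty$ if $\eta=0$.*

*Proof.* We have $\operatorname{tr}B-2\|B\|=\eta$, hence $\operatorname{div}\psi\le-\ell\eta/(c+\|Bu\|^2)$. Since $\|\psi\|^2\le\ell^2/(c+\|Bu\|^2)$, the first claim follows.

An integration by parts gives

$$\int f^2\mathcal U[\psi]=\int\left(f^2\|\psi\|^2-4f\langle\nabla f,\psi\rangle\right)\ge-4\int\|\nabla f\|^2.$$

Take $c=1$ and $\ell=\eta$. As $(1+\|Bu\|^2)^{-1}\ge e^{-d^2(u,S_{m'})}$, we obtain $\kappa\le4\eta^{-2}$.

If $\eta=0$, the weight depends on at most two coordinates. In dimension at most two, there are test functions equal to one on the unit ball with arbitrarily small Dirichlet integral. Multiplying them by slowly varying functions of the other coordinates shows that $\kappa=+\infty$.

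Otherwise let $\Sigma=\sum_i\sigma_i$ and take for $f^2$ the centered Gaussian density with variances $1/(\sigma_i\Sigma)$. The variance is sent to infinity when $\sigma_i=0$, and $f$ is approximated by compactly supported functions. Then $\int\|\nabla f\|^2=\Sigma^2/4$, while the weighted integral is at least $1/e$ by Jensen's inequality. Hence $\kappa\ge\Sigma^{-2}$. □

We have $\log(1+z)\le z$ for $z\ge0$, and $\log(1+z)\ge z\log2$ for $0\le z\le1$. Theorem 2 therefore implies the following.

**Corollary 1.** *The family $\mathcal F$ is ideal if*

$$\sup_m\sum_{m'\ne m}\kappa(m,m')e^{-\delta(m,m')/72}\le72^{-2}.\tag{5.1}$$

*Conversely, if it is ideal, then $\kappa(m,m')e^{-12\delta(m,m')}\le144/\log2$ for all $m\ne m'$. In particular $S_m\cap S_{m'}$ has codimension at least three in both models.*

Thus ordered and complete variable selection never have ideal estimators. Two models of equal dimension form an ideal family if $\tau\ge90$ and do not if $\tau\le1/30$. The first condition allows all the angles to be arbitrarily small, provided that there are enough of them.

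### 5.2. Regular histograms

*Proof of Theorem 1 i).* If $D$ divides $D'$, the two models are nested and Corollary 1 excludes an ideal estimator.

Assume now that $9\le D<D'$ and that $D$ does not divide $D'$, so that $G=\gcd(D,D')\le D/2$. Let $x_j$ be the fractional part of $jD'/D$. Each cell of length $1/D'$ contains at most one point $j/D$. Hence, if $u\in S_D$ takes the values $u_1,\ldots,u_D$,

$$d^2(u,S_{D'})=\frac1{D'}\sum_{j=1}^{D-1}x_j(1-x_j)(u_{j+1}-u_j)^2,\qquad\|u\|^2=\frac1D\sum_{j=1}^Du_j^2.$$

It follows that $\max_i\sin^2\theta_i\le D/D'$. For $0\le j<D$, $x_j$ takes $G$ times each multiple of $G/D$ in $[0,1)$. Taking the trace of the quadratic form, we get

$$\sum_i\sin^2\theta_i=\frac{2D}{D'}\sum_jx_j(1-x_j)=\frac{D^2-G^2}{3D'}\ge\frac{D^2}{4D'}.$$

For either ordering of the pair, $\eta\ge(D^2/4-2D)/D'\ge1/D'$, and so $\kappa\le4D'^2$. By (2.1),

$$\delta\ge\frac{D'-D}2+\frac{D^2}{4\sqrt2\,D'}\ge\frac{D'}6.$$

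The sum in (5.1) for the model $S_D$ is therefore at most

$$4D^3e^{-D/432}+4\sum_{n>D}n^2e^{-n/432},$$

which tends to zero as $D\to\infty$. □

### 5.3. Omitting one group of variables

*Proof of Theorem 1 ii).* The case $k\le2$ follows from Corollary 1. For larger $k$, (5.1) would restrict $M$, so we return to Definition 2. Here $\delta(m,m')=k$ for $m'\ne m$, and $d^2(u,S_{m'})=\|u^{(m')}\|^2$, where $u^{(m')}$ is the component of $u$ in group $m'$. The logarithm in (2.2) is at most

$$e^{-Kk}\sum_{m'\ne m}e^{-\|u^{(m')}\|^2}.$$

Apply Lemma 3 within each group, the other coordinates being fixed. Each term uses a different part of $\nabla f$. The left-hand side of (2.2) is thus at most $4e^{-Kk}(k-2)^{-2}\int\|\nabla f\|^2$, whatever $M$. This constant is smaller than $K^2$ when $K=1/72$ and $k\ge90$. □

## 6. How many models can be combined at no cost?

### 6.1. The exact threshold

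When only the number of models and their separation are given, the constants can be determined exactly.

**Theorem 3.** *For each positive $L\ne L^\star$, there exists $k_0(L)$ such that the following holds for $k\ge k_0(L)$.*

*i) If $L<L^\star$, every family of $M\le e^{Lk}$ models with $\tau(m,m')\ge k$ for all $m\ne m'$ has an estimator satisfying (2.3).*

*ii) If $L>L^\star$, no estimator satisfies (2.4) for a family of $M\ge e^{Lk}$ mutually orthogonal models of dimension $k$.*

This contains Theorem 1 iii). Part i) puts no bound on the dimensions of the models, and its estimator is explicit. The constant arises as

$$\int_0^{1/4}\gamma(b)\,db=\frac{1-\log2}2=L^\star.\tag{6.1}$$

We shall accordingly average Proposition 1 over $b$, in the spirit of the progressive mixtures of Barron (1987). Such an average is wasteful when a few models stand out, and we then switch to a single value of $b$.

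### 6.2. Shrinking towards all competitors

**Lemma 4.** *Under the assumptions of Theorem 3 i), with $k\ge4$, each $S_m$ carries a smooth bounded field $\psi_m$, with bounded divergence, such that*

$$\mathcal U[\psi_m](u)\le-\frac{k^2}{32[k+d_m^2(u)]},\qquad d_m(u)=\min_{m'\ne m}d(u,S_{m'}).$$

*Proof.* For each $m'\ne m$, (2.1) gives $\eta\ge k-2\ge k/2$. Take the field of Lemma 3 with $c=k$ and $\ell=k/2$, and let $x_{m'}=(k+\|Bu\|^2)^{-1}$ for the corresponding $B$. Let $\psi_m$ be the mixture of these fields with weights $p_{m'}$ proportional to $x_{m'}^{k/8}$.

Since $\|B\|\le1$, we have $\|\nabla\log x_{m'}^{k/8}\|^2\le k^2x_{m'}/16$. Normalizing the weights only centers these gradients. Hence (3.3) gives $\mathcal U[\psi_m]\le-(k^2/8)\sum p_{m'}x_{m'}$. By the inequality between power means,

$$\sum_{m'\ne m}p_{m'}x_{m'}\ge\left(\frac1{M-1}\sum_{m'\ne m}x_{m'}^{k/8}\right)^{8/k}\ge e^{-8L^\star}\max_{m'\ne m}x_{m'}\ge\frac1{4[k+d_m^2(u)]}.\qquad\square$$

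### 6.3. Proof of Theorem 3 i)

*The construction of the estimator.* For an integer $n$, let $h=1/[4(n+2)]$ and $b_j=jh$ for $0\le j\le n+1$. By (6.1), we can choose $n$ and $0<\alpha<1/2$, depending only on $L$, such that

$$(1-2\alpha)(1-\alpha)\,h\sum_{j=1}^n\gamma(b_j)\ge L+\alpha.\tag{6.2}$$

Set $c=\alpha h/32$, $\rho=ch^2/12$ and $\lambda=[\alpha/(32n)]^{1/2}$. Let $w^{(j)}$ and $A_j$ be the quantities of Sect. 3.2 for $b=b_j$, and define

$$R=\frac1{b_n}\log\sum_me^{-b_nV_m}-\frac1{b_{n+1}}\log\sum_me^{-b_{n+1}V_m},\qquad\chi=\frac1{1+e^{-\lambda(R-2\rho k)}}.$$

Put $\omega_j=\chi/n$ for $1\le j\le n$ and $\omega_{n+1}=1-\chi$. With the fields $\psi_m$ of Lemma 4, our estimator is $Y+g(Y)$, where

$$g=\sum_{j=1}^{n+1}\omega_j\left[(1-2\alpha)g_{b_j}^\circ+\alpha g_{b_j}^\bullet-\alpha A_jy\right].$$

*The cost of the switch.* Let $\bar w=\sum_j\omega_jw^{(j)}$ and $v_0=\sum_{i<j}\omega_i\omega_j\|(A_i-A_j)y\|^2$, so that $v(\bar w)=v_0+\sum_j\omega_jv(w^{(j)})$. Since $\nabla R=2(A_{n+1}-A_n)y$,

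$$2\sum_j\omega_j\|\nabla\log\omega_j\|^2=2\lambda^2\chi(1-\chi)\|\nabla R\|^2\le8n\lambda^2v_0=\alpha v_0/4.$$

Apply (3.3) to the $3(n+1)$ fields which make up $g$. The negative squares attached to the fields $-A_jy$ contribute at most $-\alpha v_0/2$. We have $(1-4b_j)/2\ge2h$ and $h\le1/4$. Propositions 1 and 2 and (3.6) therefore give

$$\mathcal U[g]\le\sum_m\bar w_mV_m-(1-2\alpha)k\sum_{j=1}^{n}\omega_j\gamma(b_j)\left(1-w_*^{(j)}\right)-\alpha h\left[v(\bar w)+\sum_m\bar w_m\Gamma_m\right],\tag{6.3}$$

where $*$ is an index minimizing $V_m$. It maximizes each $w^{(j)}$, hence also $\bar w$.

Let $r=1-\bar w_*$. By (3.4), $v(\bar w)\ge(r/2)\sum_m\bar w_md_m^2(P_my)$. For any $d$,

$$rd^2+\frac{k^2}{k+d^2}\ge2k\sqrt r-kr\ge k\sqrt r.$$

By Lemma 4, the last term of (6.3) is then at most $-ck\sqrt r$.

Set $z_m=V_m-V_*$, $\bar z_j=\sum_mw_m^{(j)}z_m$ and $\phi(b)=\log\sum_me^{-bz_m}$. The function $\phi$ is convex and nonincreasing, with values in $[0,Lk]$, and $w_*^{(j)}=e^{-\phi(b_j)}$. We have obtained

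$$\mathcal U[g]-V_*\le E_1+E_2-ck\sqrt r,\tag{6.4}$$

with

$$E_1=\frac\chi n\sum_{j=1}^n\left[\bar z_j-(1-2\alpha)k\gamma(b_j)\left(1-e^{-\phi(b_n)}\right)\right],\qquad E_2=(1-\chi)\bar z_{n+1}.$$

*Bounding $E_1$ and $E_2$.* Since $\bar z_j=-\phi'(b_j)$ and $R=\phi(b_n)/b_n-\phi(b_{n+1})/b_{n+1}$,

$$h\sum_{j=1}^n\bar z_j\le Lk\qquad\text{and}\qquad hR\le\phi(b_n)\le R/h.\tag{6.5}$$

Next, $\sum_mw_m^{(j)}e^{hz_m}\le e^{\phi(b_{j-1})}$. Under $w^{(j)}$, the variable $hz_m-\phi(b_{j-1})$ is thus stochastically smaller than a standard exponential one. For $k\ge2$ this gives

$$\left(\sum_mw_m^{(j)}z_m^2\right)^{1/2}\le\frac{\phi(b_{j-1})+\sqrt2}h\le\frac kh.$$

As $z_*=0$, the Cauchy–Schwarz inequality yields

$$E_1\le\sqrt{r\chi}\,\frac kh,\qquad E_2\le\sqrt r\,\frac{\phi(b_n)+\sqrt2}h,\qquad E_2\le(1-\chi)\frac kh.\tag{6.6}$$

For $k$ larger than a constant depending only on $L$, we deduce from (6.2), (6.5) and (6.6) the following bounds.

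- If $R\le\rho k$, then $\chi\le e^{-\lambda\rho k}$ and $E_1\le ck\sqrt r/2$.
- If $R>\rho k$, then $e^{-\phi(b_n)}\le e^{-h\rho k}\le\alpha$ and $E_1\le-\alpha\chi k$.
- If $R\le3\rho k$, then $E_2\le\sqrt r\,(ck/4+\sqrt2/h)\le ck\sqrt r/2$.
- If $R>3\rho k$, then $1-\chi\le\chi e^{-\lambda\rho k}$ and $E_2\le\alpha\chi k$.

Whatever the value of $R$, the right-hand side of (6.4) is nonpositive, and (3.1) holds. □

### 6.4. Proof of Theorem 3 ii)

We use a standard truncated second moment argument. Choose $\beta>1$ and $L'$ such that

$$L_\beta:=[\beta-\log(1+\beta)]/2<L'<L.$$

Draw $\mu$ uniformly from $\mathcal M$, and then $s$ from $\mathcal N(0,\beta P_\mu)$. The posterior probability $p_m$ of model $m$ is proportional to the likelihood ratio

$$\Lambda_m=(1+\beta)^{-k/2}\exp\left[\frac{\beta\|P_mY\|^2}{2(1+\beta)}\right].$$

Given $\mu$, these ratios are independent, and $k^{-1}\log\Lambda_\mu\to L_\beta$ in probability as $k\to\infty$.

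For $m\ne\mu$, the variable $\Lambda_m\mathbb 1_{\{\Lambda_m\le e^{L'k}\}}$ has mean $\mathbb P[\Lambda_\mu\le e^{L'k}]$, which tends to one. Its variance is at most $e^{L'k}=o(M)$. By Chebyshev's inequality, $\sum_m\Lambda_m\ge M/2$ with probability tending to one. Hence $p_\mu\to0$ in probability, uniformly over $M\ge e^{Lk}$.

The Bayes estimator is $\bar s=\frac\beta{1+\beta}\sum_mp_mP_mY$. By orthogonality of the models, its risk is

$$\mathbb E\|s\|^2-\mathbb E\langle s,\bar s\rangle=\beta k-\frac\beta{1+\beta}\mathbb E\left[p_\mu\langle s,Y\rangle\right]=\beta k-o(k),$$

because $\mathbb E[p_\mu^2]\to0$ and $\mathbb E[\langle s,Y\rangle^2]=O(k^2)$. For large $k$ this exceeds $k$, which excludes (2.4). □
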